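# How Many Cells Does Early Treatment Need? Sharp Thresholds for Re-stabilizing mRNA–Protein Networks from Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

Near a tipping point, a snapshot of cells shows which genes fluctuate, but it does not directly show which gene should be treated. We determine how many cells are needed to choose a near-optimal target in a linearized mRNA–protein network with $n$ genes, unknown kinetic rates and stability margin $\eta$. When regulation may be dense, vanishing regret is achievable from $N$ cells **if and only if** $N\eta\to\infty$ and $N\ge n^{1-o(1)}$. When each gene has at most $s$ regulators, for a fixed $s\ge6$, it is achievable **if and only if** $N\eta\to\infty$ and $N/\log n\to\infty$. A treatment can therefore be learned from $o(n)$ cells even in dense networks, where the system matrix cannot be estimated. On the other hand, approaching the tipping point makes treatment design harder, already for two genes. The dense upper bound removes the critical fluctuation by exact Gaussian conditioning and then estimates resolvent entries. The matching lower bound constructs upstream circuits that mask a change of the best target.

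## 1 Introduction

The Dynamical Network Biomarker (DNB) theory detects the pre-disease stage from the fluctuations that precede a bifurcation (Chen et al., 2012). The next task is to choose an intervention from the same data, which usually contain far fewer cells than genes. In undirected networks the leading principal component answers this question (Yasukata et al., 2023). In directed networks the answer also depends on a left eigenvector, which principal components do not reveal (Shen et al., 2024a;b).

Anonymous (2026) proposed to recover this information from the structure of mRNA–protein networks. That work proves generic identifiability on one component of the parameter space and bounds the error of the estimated participation factors. Its guarantee requires on the order of $n^2\log n$ pooled cells, with constants that are not controlled near the tipping point. The motivating question thus remained open: can the target be learned in the high-dimension low-sample-size (HDLSS) regime? Appendix A discusses further related work.

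We answer this question with necessary and sufficient conditions. Our contributions are the following.

(a) **Treatment without estimating the network.** With no sparsity assumption, regret $\varepsilon$ is achievable in polynomial time from $C\varepsilon^{-2}\eta^{-1}+\varepsilon^{-C}n^{1-c/\log(1/\varepsilon)}$ cells. With bounded in-degree, the dependence on $n$ is logarithmic.

(b) **A tipping-point barrier.** Every method needs $c\,\varepsilon^{-2}\eta^{-1}$ cells, even for two genes. Large fluctuations cannot compensate for a small sample.

(c) **A dimension barrier.** Every method needs $n^{1-O(1/\log(1/\varepsilon))}$ cells in the dense case, up to a factor depending on $\varepsilon$, and $c\,\varepsilon^{-1}\log n$ cells in the sparse case.

## 2 Preliminaries and Background

**Gene regulation model.** Let $z=(m,p)\in\mathbb R^{2n}$ collect the mRNA and protein levels. We use the linearized model of Chen et al. (1999) and Anonymous (2026):
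$$
dz=A(z-z^{\mathsf e})\,dt+\sqrt2\,dW,\qquad A=\begin{bmatrix}-D_a&B\\ D_g&-D_d\end{bmatrix},\qquad g_im^{\mathsf e}_i=d_ip^{\mathsf e}_i. \tag{1}
$$
The diagonal matrices $D_a,D_d,D_g$ contain the mRNA degradation rates $a_i$, the protein degradation rates $d_i$ and the translation rates $g_i$. The matrix $B$ is the Jacobian of the transcription function. The last relation in (1) says that translation balances degradation at the equilibrium $z^{\mathsf e}$. All these quantities are unknown. Any known positive diagonal noise covariance reduces to (1) by rescaling the coordinates.

**Snapshot data.** We observe $N$ independent cells from the stationary law $\mathcal N(z^{\mathsf e},\Sigma)$, where
$$
A\Sigma+\Sigma A^\top+2I=0. \tag{2}
$$
Write $x=z-z^{\mathsf e}$, $K=\Sigma^{-1}$, $r_i=d_i/g_i$ and $y_i=m_i-r_ip_i$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$.

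**Assumption 1.** *For parameters $L\ge2$ and $0<\eta\le1/(4L)$:*

1. *$\|A\|\le L$ and $a_i,d_i,g_i\ge1/L$.*
2. *$-\eta$ is a simple eigenvalue of $A$, and its spectral projector $P$ satisfies $\|e^{tA}(I-P)\|\le Le^{-t/L}$ for $t\ge0$.*
3. *The corresponding unit right eigenvector $v$ satisfies $\max_j|v_j|\ge1/L$.*
4. *$\sqrt{\operatorname{Var}p_i}\le Lp_i^{\mathsf e}$ for every $i$.*

Condition 2 describes a pre-disease stage with one critical mode. Condition 3 says that a biomarker exists. Up to constants, it is necessary for any single node to have a participation factor bounded away from zero. Condition 4 bounds the coefficients of variation of the proteins.

## 3 Addressed Problem and Challenging Issues

Let $\lambda(M)$ be the largest real part of an eigenvalue of $M$. A diagonal intervention with gain $\gamma$ at node $j$ replaces $A$ by $A-\gamma e_je_j^\top$. Its *efficacy* is
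$$
\kappa_\gamma(j)=\frac{\lambda(A)-\lambda(A-\gamma e_je_j^\top)}{\gamma},\qquad \kappa_0(j)=P_{jj}.
$$
The closed-loop stability margin is exactly $\eta+\gamma\kappa_\gamma(j)$, and $\kappa_0$ is the participation factor. Throughout, we fix a gain $0\le\gamma\le1/(20L^2)$, which may be much larger than $\eta$. We also fix a modality $\mathcal I$, consisting either of all mRNAs or of all proteins.

**Problem 1 (Target selection).** *From the snapshot, choose $\hat\jmath\in\mathcal I$ whose regret $\max_{j\in\mathcal I}\kappa_\gamma(j)-\kappa_\gamma(\hat\jmath)$ is at most $\varepsilon$.*

Let $N^\star(n,\eta,\varepsilon)$ be the least $N$ for which some rule solves Problem 1 with probability at least $2/3$ on every network satisfying Assumption 1. Define $N_s^\star$ in the same way for networks with at most $s$ nonzero entries in each row of $B$, in unknown positions. Put $\ell=\log(1/\varepsilon)$. The letters $c,C$ denote positive constants that depend only on $L$ and may change between occurrences.

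**Challenging issues.** The efficacy depends on $\Sigma^{-1}$, whereas the sample covariance is singular when $N<2n$. Polynomial approximation of the inverse deteriorates as $\eta\to0$, because $\|\Sigma\|$ is of order $1/\eta$. Lower bounds face a different obstacle. Model (1) has $n^2+3n$ drift parameters for $2n^2+n$ covariance entries, so a general perturbation of $\Sigma$ does not correspond to any network.

## 4 Proposed Method: Re-stabilization from Clamped Cells

The method has five steps. Step (S1) expresses $A$ through quantities that stay bounded at the tipping point. Steps (S2)–(S4) estimate the required scalars, and (S5) selects the target.

**(S1) Closed-form identification.** The snapshot mean, which covariance-based methods discard, removes all exceptional parameters.

**Proposition 1 (Global identifiability).** *For every Hurwitz network (1) with $g_i,p_i^{\mathsf e}>0$,*
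$$
r_i=\frac{m_i^{\mathsf e}}{p_i^{\mathsf e}},\qquad \frac1{g_i}=-\operatorname{Cov}(y_i,p_i),\qquad d_i=r_ig_i, \tag{3}
$$
$$
a_i=\frac{g_iK_{m_ip_i}+(K^2)_{m_im_i}}{K_{m_im_i}},\qquad B=K_{mm}^{-1}\big(K_{mp}D_d+D_aK_{mp}-D_gK_{pp}-2(K^2)_{mp}\big). \tag{4}
$$

The proof is in Appendix C.

**(S2) Protein rates.** We estimate $r_i,g_i,d_i$ by inserting empirical moments into (3). This is the only step whose cost depends on $\eta$.

**(S3) Clamping the biomarker.** Let $*$ be the node of largest empirical variance. Differences of fresh cells, divided by $\sqrt2$, give independent vectors $x,x'\sim\mathcal N(0,\Sigma)$. We discard the pair if $x_*^2+x_*'^2<1$. Otherwise we choose an angle $\alpha$, depending only on $(x_*,x_*')$, such that
$$
\tilde x=x\cos\alpha+x'\sin\alpha\qquad\text{has}\qquad\tilde x_*=1 .
$$
This *clamped cell* is an exact draw from the law of $x$ given $x_*=1$. Its second-moment matrix $S$ is well conditioned uniformly in $\eta$, and
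$$
K=S^{-1}+(\Sigma_{**}^{-1}-1)e_*e_*^\top. \tag{5}
$$

**(S4) Resolvent entries.** The efficacy has the representation
$$
\kappa_\gamma(j)=\int_0^1\frac1{2\pi\mathrm i}\oint_{|\zeta|=1/(2L)}\big[(\zeta I-A+u\gamma e_je_j^\top)^{-1}\big]_{jj}\,d\zeta\,du. \tag{6}
$$
By (4) and (5), the integrand is approximated by a polynomial of degree $O(\ell)$ in $S$. We replace each occurrence of $S$ by its empirical value on a fresh batch. The resulting scalar is accurate even when the batches are much smaller than $n$.

**(S5) Target selection.** We return the node of $\mathcal I$ with the largest estimated efficacy.

**Theorem 1 (Dense networks).** *For $n\ge2$ and $0<\varepsilon\le1/2$,*
$$
N^\star\le\frac{C}{\varepsilon^2\eta}+C\varepsilon^{-C}n^{1-c/\ell}.
$$
*With this many cells, (S1)–(S5) estimate all $2n$ efficacies to within $\varepsilon/2$ with probability at least $2/3$, in time polynomial in $n$ and $N$.*

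**Theorem 2 (Bounded in-degree).** *For $n\ge2$ and every $s$ and $\varepsilon$, there is $C'=C'(L,s,\varepsilon)$ such that*
$$
N_s^\star\le C'(\eta^{-1}+\log n).
$$

The proofs are in Appendices D and E. Theorem 2 replaces (S3) and (S4) by row-wise regressions. It needs neither an irrepresentability condition nor a minimum edge strength.

## 5 Lower Bounds from Synthetic mRNA–Protein Networks

**Hard instances.** Each instance has a critical core of two mutually activating genes, and the sign of a parameter $t$ decides which of them is the better target. We conceal this sign in three ways. First, we choose a perturbation whose effect on the stationary law vanishes as $\eta\to0$. Second, we cancel its effect on the core covariance with four weak upstream genes. Third, we cancel it with four upstream chains, so that the covariance changes only at their far ends.

**Theorem 3 (Lower bounds).** *There are absolute constants $L_0,\varepsilon_0,c>0$ such that, for $L\ge L_0$, $n\ge2$, $\varepsilon\le\varepsilon_0$ and $s\ge6$,*
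$$
N^\star\ge c\Big(\frac1{\varepsilon^2\eta}+\frac{n^{1-3/\ell}}{\ell}\Big),\qquad N_s^\star\ge c\Big(\frac1{\varepsilon^2\eta}+\frac{\log n}{\varepsilon}\Big).
$$

The proof is in Appendix F.

**Results.** Let $n\to\infty$, with margins $\eta_n$ and sample sizes $N_n$. Say that *vanishing regret is achievable* if, for each $\varepsilon>0$, the number $N_n$ is eventually at least the corresponding sample complexity. Comparing Theorems 1–3 at each fixed $\varepsilon$ gives our main conclusion.

**Corollary 1 (Sharp thresholds).** *Fix $L\ge L_0$. On the class of all networks satisfying Assumption 1, vanishing regret is achievable if and only if*
$$
N_n\eta_n\to\infty\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{\log N_n}{\log n}\ge1 .
$$
*On the subclass with in-degree at most a fixed $s\ge6$, it is achievable if and only if*
$$
N_n\eta_n\to\infty\qquad\text{and}\qquad N_n/\log n\to\infty .
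$$

For example, $N=n/\log n$ cells suffice for dense networks whenever $\eta\gg(\log n)/n$. In contrast, estimating $A$ to a small constant error in operator norm requires $cn$ cells (Appendix F.7).

**Earlier episodes.** A multi-episode model allows the parameters to stay constant, so the lower bounds also apply to pooled cell counts. Suppose, however, that an earlier episode satisfies Assumption 1 with a larger margin $\eta'$ and the same protein rates. Running (S2) on that episode replaces $\eta$ by $\eta'$ in Theorem 1, however much $B$ has changed. Under this condition, a snapshot from the healthy stage removes the tipping-point barrier.

## 6 Conclusions

Target selection from snapshots has two separate costs. Proximity to the tipping point costs on the order of $1/\eta$ cells. Network size costs $n^{1-o(1)}$ cells for dense regulation and just over $\log n$ for bounded in-degree. Both costs are unavoidable, and paying them is sufficient.

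## A Detailed Background and Related Work

**Identification.** Dettling et al. (2023) show that a drift pattern is globally identifiable from the covariance exactly when it has no two-cycles. The nonlinear results of Schwank and Drton (2026) also exclude two-cycles, which autoregulation creates in (1). Salehkaleybar (2026) combines means and covariances but uses interventional data. Moment balances such as (3) are familiar in stochastic gene expression (Hilfinger et al., 2016).

**Sample size.** The Lyapunov Lasso guarantee of Dettling et al. (2022) requires more samples than variables, even for sparse drifts. Costa et al. (2026) study how criticality degrades the estimation of the margin from time series. Our barrier concerns the choice of an actuator from independent cells.

**Methods.** Polynomial approximation combined with unbiased moment estimates is the approach of Kong and Valiant (2018). They obtained exponents $1-\Theta(1/\ell)$, with lower bounds, for residual variance in well-conditioned regression. Verzelen and Gassiat (2018) gave earlier lower bounds by hiding covariance structure in random directions. These results do not cover a diverging condition number at this rate, and their hard instances need not satisfy (1)–(2). Clamping and the chains of Appendix F address these two points. Appendix D also uses the standard linearization of rational expressions (see Helton et al., 2018), and Appendix F.6 uses a contraction argument in the style of Dobrushin (1970).

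We use standard concentration bounds for Gaussian norms, singular values and sample covariances (Vershynin, 2018). We also use the following consequence of Brascamp and Lieb (1976).

**(BL)** *If $X$ has density proportional to $e^{-U}$ on a convex set and $\nabla^2U\succeq I/2$, then $\operatorname{Var}f(X)\le2\mathbb E|\nabla f(X)|^2$.* Applying this to exponential tilts gives $\mathbb Ee^{\langle b,X-\mathbb EX\rangle}\le e^{|b|^2}$.

## B Uniform Bounds at the Pre-disease Stage

**Lemma 1.** *Under Assumption 1:*

*(i) $\Sigma=\vartheta vv^\top+\Sigma_{\rm f}$ with $0\le\vartheta\le C/\eta$ and $\|\Sigma_{\rm f}\|\le C$. Moreover, $\Sigma\succeq I/\|A\|$.*

*(ii) $\|\operatorname{Cov}y\|\le C$ and $K_{mm}\succeq cI$.*

*(iii) Let $M=A-ue_je_j^\top$ with $0\le u\le1/(20L^2)$. Then $\|(\zeta I-M)^{-1}\|\le20L^2$ whenever $\operatorname{Re}\zeta\ge-2/(3L)$ and $|\zeta|\ge1/(2L)$. The disc $|\zeta|<1/(2L)$ contains exactly one eigenvalue of $M$, namely $\lambda(M)$, and (6) holds.*

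*Proof.* (i) Insert $e^{tA}=e^{-\eta t}P+O(e^{-t/L})$ into $\Sigma=2\int_0^\infty e^{tA}e^{tA^\top}dt$, using $\|P\|\le L+1$ and $PP^\top=\|P\|^2vv^\top$. The lower bound follows from $|e^{tA^\top}u|\ge e^{-t\|A\|}|u|$.

(ii) The vector $D_gy$ is the protein block of $Ax$, and $A\Sigma A^\top=\vartheta\eta^2vv^\top+A\Sigma_{\rm f}A^\top$ is bounded. Also $K_{mm}^{-1}=\operatorname{Cov}(m\mid p)\preceq\operatorname{Cov}y$.

(iii) In the stated region,
$$
(\zeta I-A)^{-1}=\frac P{\zeta+\eta}+\int_0^\infty e^{-\zeta t}e^{tA}(I-P)\,dt
$$
has norm at most $4L(L+1)+3L^2\le10L^2$. A Neumann series gives the bound for $M$. No eigenvalue enters this region as $u$ varies, so the disc keeps one simple real eigenvalue, which is dominant. Its derivative in $u$ is minus the $jj$ entry of its spectral projector. Integrating gives (6). ∎

## C Proof of Proposition 1

The equilibrium relation gives $r_i$. The $(p_i,p_i)$ entry of (2) reads $g_i\operatorname{Cov}(y_i,p_i)=-1$, which proves (3). Multiplying (2) by $K$ on both sides gives $KA+A^\top K+2K^2=0$. Its $(m_i,m_i)$ entry is the first formula in (4). Its $mp$ block is
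$$
K_{mm}B-K_{mp}D_d-D_aK_{mp}+D_gK_{pp}+2(K^2)_{mp}=0,
$$
which is the second. ∎

## D Proof of Theorem 1

Let $\delta=c\varepsilon$ with $c$ sufficiently small.

**Step 1: protein rates.** Use $N_1\ge C\delta^{-2}(\eta^{-1}+\log n)$ cells, and let bars denote sample means. Set
$$
\hat r_i=\bar m_i/\bar p_i,\qquad1/\hat g_i=-\widehat{\operatorname{Cov}}(m_i-\hat r_ip_i,p_i),\qquad\hat d_i=\hat r_i\hat g_i .
$$
Write $\sigma_i^2=\operatorname{Var}p_i\ge1/L$. The variable $y_i$ has mean zero and bounded variance. Hence, except with probability $C\exp(-cN_1\delta^2/\sigma_i^2)$,
$$
|\bar y_i|\le\delta/\sigma_i,\quad|\bar p_i-p_i^{\mathsf e}|\le\delta,\quad|\widehat{\operatorname{Cov}}(y_i,p_i)+1/g_i|\le\delta,\quad\widehat{\operatorname{Var}}\,p_i\le2\sigma_i^2 .
$$
Condition 4 then gives $\bar p_i\ge\sigma_i/(2L)$, so $|\hat r_i-r_i|=|\bar y_i|/\bar p_i\le2L\delta/\sigma_i^2$. Therefore
$$
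|\hat g_i-g_i|+|\hat d_i-d_i|+\sigma_i|\hat r_i-r_i|\le C\delta. \tag{7}
$$
Lemma 1 gives $\sigma_i^2\le C\max(1,v_{p_i}^2/\eta)$. Using $e^{-u}\le1/u$ and $|v|=1$, the failure probabilities sum to at most
$$
Cne^{-cN_1\delta^2}+C/(N_1\delta^2\eta)\le0.02 .
$$
With probability at least $0.98$, all $2n$ empirical variances also have relative error at most $\delta$. We condition on these cells and assume that both events hold.

**Step 2: clamped cells.** Put $\varsigma=\Sigma_{**}$, $\beta=\Sigma e_*/\varsigma$ and $\Sigma'=\Sigma-\varsigma\beta\beta^\top=\operatorname{Cov}(x\mid x_*)$. We have $\varsigma\ge\frac12\max_j\Sigma_{jj}$ and $\varsigma\ge1/L$. Condition 3 and Lemma 1 give $\vartheta\le C\varsigma$, so $\|\Sigma\|\le C\varsigma$ and $|\beta|\le C$.

We claim that $\|\Sigma'\|\le C$. This is immediate if $\varsigma\le2\|\Sigma_{\rm f}\|$. Otherwise $\vartheta v_*^2\ge\varsigma/2$, so $v_*^2\ge c$. The matrix $R=I-ve_*^\top/v_*$ is then bounded and annihilates $v$. Thus $\Sigma'\preceq\operatorname{Cov}(Rx)=R\Sigma_{\rm f}R^\top$, proving the claim.

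The residuals $x-\beta x_*$ and $x'-\beta x'_*$ are independent $\mathcal N(0,\Sigma')$ vectors, independent of $(x_*,x'_*)$. Accepted clamped cells are therefore i.i.d. $\mathcal N(\beta,\Sigma')$. The acceptance probability is $e^{-1/(2\varsigma)}\ge e^{-L/2}$, so clamping costs only a constant factor in cells, with probability $0.98$.

Finally, $S=\Sigma'+\beta\beta^\top$, and the Sherman–Morrison formula gives (5). In particular $\|S\|+\|S^{-1}\|\le C$.

**Step 3: rational expressions in $S$.** Call a matrix *tame* if it equals $UQ(S)^{-1}V$, where
$$
Q(S)=Q_0+\sum_{l\le C}U_lSV_l,\qquad\|Q(S)^{-1}\|\le C,
$$
and $U,V,Q_0,U_l,V_l$ are known complex matrices with norms at most $C$ and dimensions at most $Cn$. Known bounded matrices and $S^{-1}$ are tame. Tameness is preserved, with a larger constant, by sums, by products, and by inversion when the inverse is bounded. To see this, use respectively
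$$
\begin{bmatrix}Q_1&0\\0&Q_2\end{bmatrix},\qquad\begin{bmatrix}Q_1&-V_1U_2\\0&Q_2\end{bmatrix},\qquad\begin{bmatrix}Q&V\\U&0\end{bmatrix}.
$$
Their inverses are bounded by the block inversion formula. The lower-right block of the last inverse is $-(UQ^{-1}V)^{-1}$.

**Lemma 2.** *Any entry of a tame matrix can be estimated with root mean square error $\delta$ from $k=\lceil C\log(1/\delta)\rceil$ batches, each of $b=\lceil\delta^{-C}n^{k/(k+1)}\rceil$ clamped cells.*

*Proof.* For a constant $\Lambda\ge\|Q\|^2$,
$$
Q^{-1}=\Lambda^{-1}\sum_{j\ge0}Q^*(I-QQ^*/\Lambda)^j,\qquad\|I-QQ^*/\Lambda\|\le1-c .
$$
Truncate with error $\delta/2$ and expand. The entry becomes a combination of terms $u^*H_1\cdots H_jw$ with $j\le k$, $H_l\in\{Q,Q^*\}$ and $|u|,|w|\le C$. The absolute values of the coefficients sum to at most $C^k$.

Form $\hat H_l$ by replacing $S$ with the empirical second moment of batch $l$. Gaussian fourth moments give, for fixed vectors $u,w$,
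$$
\mathbb E|u^*(\hat H_l-H_l)w|^2\le C|u|^2|w|^2/b,\qquad\mathbb E|\hat H_lw|^2\le C(1+n/b)|w|^2 .
$$
The second bound follows from the first by summing over a basis. Now use independence in the identity
$$
\hat H_1\cdots\hat H_j-H_1\cdots H_j=\sum_lH_1\cdots H_{l-1}(\hat H_l-H_l)\hat H_{l+1}\cdots\hat H_j .
$$
The total stochastic error in $L^2$ is at most $C^k(1+n/b)^{k/2}b^{-1/2}$. Since $n/b\le n^{1/(k+1)}$, this is at most $C^k(n^{k/(k+1)}/b)^{1/2}$. It is below $\delta/2$ when the exponent in the definition of $b$ is large enough. ∎

By Chebyshev's inequality, medians over $C\log(2n)$ repetitions make any $O(n)$ such real estimates simultaneously accurate to $C\delta$, with probability $0.98$.

**Step 4: efficacies.** Let $\tilde K=S^{-1}+(\hat\varsigma^{-1}-1)e_*e_*^\top$, where $\hat\varsigma$ is the empirical variance from Step 1. This matrix is tame, and $\|\tilde K-K\|\le C\delta$. Estimate the entries of $\tilde K$ and $\tilde K^2$ in the first formula of (4). By Lemma 1(ii), this gives $\max_i|\hat a_i-a_i|\le C\delta$. Condition on these estimates.

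Define $\tilde A$ by inserting $\tilde K,\hat a,\hat d,\hat g$ into the formula for $B$ and into (1). Lemma 1(ii) shows that $\tilde A$ is tame and that $\|\tilde A-A\|\le C\delta$. By Lemma 1(iii), the resolvent in (6) with $\tilde A$ in place of $A$ is tame, uniformly in $(\zeta,u,j)$. It differs from the true resolvent by at most $C\delta$.

Apply Lemma 2 to this resolvent, using the same fresh batches for all $(\zeta,u,j)$. Integrate as in (6) and take the real part. By Minkowski's inequality, each efficacy is estimated with root mean square error $C\delta$. Medians give simultaneous error $C\delta\le\varepsilon/2$. The estimated integrands are polynomials of degree $O(k)$ in $\zeta,\bar\zeta,u$, so they can be integrated in polynomial time.

The total failure probability is below $1/3$, and the number of cells is $N_1+Ckb\log(2n)$. Since $\log(2n)\le Ckn^{1/(2k+2)}$, the stated bound follows. ∎

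## E Proof of Theorem 2

In this appendix, constants may also depend on $s$. Take $N\ge C\delta^{-2}(\eta^{-1}+\log n)$. With probability at least $0.9$, both (7) and
$$
(1-\delta)\Sigma_{JJ}\preceq\hat\Sigma_{JJ}\preceq(1+\delta)\Sigma_{JJ}\qquad\text{for all }|J|\le2s+4 \tag{8}
$$
hold. Since $\Sigma\succeq I/L$, (8) implies $\|\hat\Sigma_{JJ}^{-1}-\Sigma_{JJ}^{-1}\|\le C\delta$.

**Step 1: row equations.** Put $u_i=e_{m_i}-r_ie_{p_i}$ and $\alpha_i=A^\top u_i$. The vector $\alpha_i$ is supported on $m_i,p_i$ and at most $s$ other proteins. Since $A^\top e_{p_j}=g_ju_j$, equation (2) gives
$$
(\Sigma\alpha_i)_{p_j}=2r_i\mathbf 1_{i=j}-g_j\operatorname{Cov}(y_i,y_j),\qquad(\Sigma\alpha_i)_{m_i}=r_i(\Sigma\alpha_i)_{p_i}-1-r_i^2 .
$$
These quantities are bounded. By (7), (8) and Cauchy–Schwarz, their plug-in estimates based on $m_i-\hat r_ip_i$ have error at most $C\delta$.

**Step 2: row estimates.** Let $J$ range over the sets consisting of $m_i,p_i$ and at most $2s$ other proteins. Let $\hat\alpha^J$ be $\hat\Sigma_{JJ}^{-1}$ applied to the estimate of $(\Sigma\alpha_i)_J$, extended by zero. There is a constant $C_1$ such that $|\hat\alpha^J-\alpha_i|\le C_1\delta$ whenever $J\supseteq\operatorname{supp}\alpha_i$.

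Choose $\hat\alpha_i$, supported on $m_i,p_i$ and at most $s$ other proteins, within $C_1\delta$ of $\hat\alpha^J$ for every $J$ containing its support. The true vector is a feasible choice. Comparing on the union of the two supports gives $|\hat\alpha_i-\alpha_i|\le2C_1\delta$.

Row $m_i$ of $A$ equals $\alpha_i^\top$ plus $r_i$ times row $p_i$. We thus obtain $\hat A$ with $\|\hat A-A\|_\infty\le C\delta$, where $\|\cdot\|_\infty$ is the maximum absolute row sum. Sparsity also gives $\|A\|_\infty\le C$.

**Step 3: efficacies.** By Runge's theorem, there is a polynomial $\pi$, depending only on $L$ and $\varepsilon$, such that

- $|\pi-1|\le c\varepsilon$ on the disc $|\zeta|\le1/(2L)$;
- $|\pi|\le c\varepsilon$ on $\{\operatorname{Re}\zeta\le-2/(3L),\ |\zeta|\le L+2\}$.

For every $M$ in Lemma 1(iii), the resolvent is bounded on the boundaries of these sets. Cauchy's formula shows that $\pi(M)$ is within $\varepsilon/4$ of the dominant spectral projector. Set
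$$
\hat\kappa(j)=\operatorname{Re}\int_0^1\pi(\hat A-u\gamma e_je_j^\top)_{jj}\,du .
$$
A fixed polynomial is Lipschitz on bounded sets in $\|\cdot\|_\infty$, with a constant independent of the dimension. A sufficiently small $\delta=\delta(L,s,\varepsilon)$ therefore gives $\max_j|\hat\kappa(j)-\kappa_\gamma(j)|\le\varepsilon/2$. ∎

## F Proof of Theorem 3

All constants in this appendix are absolute. Taking $L_0$ large makes $\eta$ and $\gamma$ as small as needed. Write $\operatorname{sym}X=X+X^\top$.

### F.1 The core and the testing reduction

Order the core nodes as $(m_1,p_1,m_2,p_2)$. Let $\Pi e_j=e_{j+1}$ be the cyclic permutation on these four nodes, and put
$$
A_\eta=\Pi-(1+\eta)I .
$$
This is a normal matrix of the form (1), with dominant eigenvalue $-\eta$ and eigenvector $v=\mathbf 1/2$.

Consider an analytic family of cores $V(t,\eta)$ with $V(0,\eta)=A_\eta$ and $V(t,0)\mathbf 1=0$. Suppose that $V(t,0)$ has a left null vector $\mathbf 1+tw+O(t^2)$ with
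$$
w_3>w_1,\qquad w_4>w_2. \tag{9}
$$
In either modality, the efficacy of gene 2 minus that of gene 1 is analytic in $(t,\eta,\gamma)$. It vanishes at $t=0$ by symmetry. By (9), its $t$-derivative at the origin is positive. For small parameters it therefore has the sign of $t$ and magnitude at least $c|t|$. Both efficacies exceed $1/5$.

In our networks no other gene receives input from the core, so all other efficacies are zero by Lemma 1(iii). Take $t=C_0\varepsilon$ with $C_0$ large. Then no node has regret at most $\varepsilon$ under both $t$ and $-t$. It suffices to find priors on networks with these two cores whose data laws are at total variation distance below $1/3$.

Assumption 1 is checked in the same way for all the constructions. The rates lie in a fixed compact subset of $(0,\infty)$. Up to orthogonal conjugation, $A$ is bounded and block triangular with at most three diagonal blocks. Each block is a direct sum of matrices of size at most four from a compact family. All eigenvalues other than $-\eta$ have real part at most $-c$. The resolvent is therefore bounded on a fixed contour around them in $\{\operatorname{Re}\zeta\le-c/2\}$, which gives Condition 2. The critical eigenvector is supported on the core, which gives Condition 3.

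Finally, the ratios $r_i$ will not depend on $t$. Choose one sufficiently large value for all $p_i^{\mathsf e}$, and set $m_i^{\mathsf e}=r_ip_i^{\mathsf e}$. Condition 4 holds and the two hypotheses have the same mean, so we work with centered data. Unused genes are isolated, with $a=d=g=1$ and no regulation.

### F.2 The tipping-point barrier

Define
$$
E=\begin{bmatrix}2&-5&0&3\\4&-4&0&0\\0&-3&-2&5\\0&0&-4&4\end{bmatrix},\qquad\Omega=2\begin{bmatrix}0&-3&-1&1\\3&0&1&2\\1&-1&0&3\\-1&-2&-3&0\end{bmatrix},
$$
and let $D=\operatorname{diag}(0,4,0,-4)$ and $V_t=A_\eta+t(E-\eta D)$. This family has the form (1), with $r_1=r_2=1+\eta$. We have $E\mathbf 1=0$, and (9) holds with $w=(-3,-9,3,9)$. Swapping the two genes maps $V_t$ to $V_{-t}$.

At $t=0$ the precision matrix is $K_\eta=(1+\eta)I-\frac12\operatorname{sym}\Pi$. Direct multiplication gives $E=\Omega K_0$. Hence $E-\eta D=\Omega K_\eta-\eta(\Omega+D)$. Let $K_\eta^{-1}+\Delta_t$ be the stationary covariance of $V_t$. Since $\Omega$ is skew-symmetric,
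$$
\operatorname{sym}(V_t\Delta_t)=t\eta\operatorname{sym}\big((\Omega+D)K_\eta^{-1}\big). \tag{10}
$$

Decompose $\mathbb R^4=\mathbb Rv\oplus v^\perp$. In these coordinates,
$$
V_t=\begin{bmatrix}-\eta&O(t)\\O(t\eta)&V_\perp\end{bmatrix},\qquad\Delta_t=\begin{bmatrix}\alpha&b^\top\\b&X\end{bmatrix},\qquad\operatorname{sym}V_\perp\preceq-I .
$$
The right side of (10) has $vv$ block zero, mixed blocks $O(t)$, and remaining block $O(t\eta)$. The three block equations yield
$$
\eta|\alpha|\le C|t||b|,\qquad|b|\le C|t|(1+\eta|\alpha|+\|X\|),\qquad\|X\|\le C|t|\eta(1+|b|).
$$
For small $t$ it follows that $b=O(t)$, $\eta\alpha=O(t^2)$ and $X=O(t\eta)$. The gene swap fixes $v$, so $\alpha$ is even in $t$.

Whiten both laws by $K_\eta^{1/2}$. Their covariances become $I+O(t)$, and their difference is $O(t\sqrt\eta)$, because the $vv$ entries cancel. The Kullback–Leibler divergence per cell is thus at most $Ct^2\eta$.

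The common dominant eigenvalue of $V_{\pm t}$ is analytic, vanishes at $\eta=0$, and equals $-\eta$ at $t=0$. It is therefore $-\eta(1+O(t))$. Multiply both cores by the same factor $1+O(t)$ to make it exactly $-\eta$. This preserves the divergence and only rescales the gain in F.1. Pinsker's inequality now gives
$$
N^\star\ge N_s^\star\ge c/(\varepsilon^2\eta). \tag{11}
$$

### F.3 An upstream chain

We construct a protein signal that depends on a long chain but is correlated with only its first gene.

Consider a Hurwitz one-gene matrix $M=\left[\begin{smallmatrix}-a&b\\g&-d\end{smallmatrix}\right]$, with $\Gamma=a+d$ and $\Delta=\det M$. By Cayley–Hamilton, the solution of $MX+XM^\top+2D=0$ is
$$
X=\frac{\Delta D+(M+\Gamma I)D(M+\Gamma I)^\top}{\Gamma\Delta}.
$$
In particular, for symmetric $D$,
$$
X_{pp}=\frac{\Delta D_{pp}+(g,a)D(g,a)^\top}{\Gamma\Delta},\qquad gX_{mp}-dX_{pp}=-D_{pp}. \tag{12}
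$$

Fix $\nu\in\{1,2\}$ and distinct $\mu,\mu'>0$. A *source* is a gene with matrix
$$
\tilde M=\begin{bmatrix}-3&(3-\nu)/2\\4&-(\nu+2)\end{bmatrix}.
$$
By (12), its state $\tilde x=(\tilde m,\tilde p)$ satisfies $\operatorname{Cov}(\tilde x,\tilde p)=\tilde h:=\nu^{-1}(1/2,1)^\top$. Note that $\tilde M\tilde h=-\nu\tilde h$.

A *sink* is a gene whose matrix $M$ is given by
$$
\Gamma=\mu+\mu',\qquad a=d=\Gamma/2,\qquad g=\sqrt{(\Gamma+\nu)^2-a^2},\qquad b=(a^2-\mu\mu')/g .
$$
Its eigenvalues are $-\mu$ and $-\mu'$. Let $h$ be the protein column of the covariance of an isolated sink. By (12),
$$
h_p=\frac{\Delta+(\Gamma+\nu)^2}{\Gamma\Delta},\qquad(Mh)_p=-1. \tag{13}
$$

Put $\omega=(\nu+\mu)(\nu+\mu')/g$. Let $\varphi$ be the stationary solution of $\dot\varphi=M\varphi+\omega e_m\tilde p$, and set $\psi=\varphi_p-\tilde p$.

**Lemma 3.** *$\operatorname{Cov}(\tilde x,\psi)=0$ and $\operatorname{Cov}(\varphi,\psi)=h$.*

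*Proof.* Let $\alpha=\omega(\nu I-M)^{-1}e_m=((\nu+d)/g,\,1)^\top$. The cross-covariance equation and $\tilde M\tilde h=-\nu\tilde h$ give $\operatorname{Cov}(\tilde x,\varphi)=\tilde h\alpha^\top$. This proves the first claim.

Next, $X=\operatorname{Cov}\varphi-\alpha\alpha^\top/\nu$ satisfies $MX+XM^\top+2\alpha\alpha^\top=0$, and $\operatorname{Cov}(\varphi,\psi)=Xe_p$. Since $\alpha_p=1$ and $(g,a)\alpha=\Gamma+\nu$, equations (12) and (13) give $Xe_p=h$. ∎

Take independent sources $1,\dots,k$ and sinks $0,\dots,k$. The protein of source $l$ drives the mRNA of sink $i$ with weight $\omega T_{il}$. Here $T_{l-1,l}=T_{l,l}=1$, except that $T_{k,k}=\theta\in[0,1]$, and all other weights vanish. Sink $i$ then has state
$$
x_i=o_i+\sum_lT_{il}\varphi_l,
$$
where the $o_i$ are independent isolated sinks, independent of the sources.

Let $u=(I+TT^\top)^{-1}e_0$ and $G(\theta)=u_0\in(0,1]$. Define the protein combination
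$$
Y=\sum_iu_ix_{i,p}-\sum_l(T^\top u)_l\,\tilde p_l=\sum_iu_io_{i,p}+\sum_l(T^\top u)_l\,\psi_l .
$$
Its coefficient vector has norm at most $3$. By Lemma 3,
$$
\operatorname{Cov}(\tilde x_l,Y)=0,\qquad\operatorname{Cov}(x_i,Y)=\big((I+TT^\top)u\big)_i\,h=\mathbf 1_{i=0}\,h. \tag{14}
$$
For $k=0$ we take a single sink, with $Y$ its protein and $G=1$.

For $k\ge1$, let $J$ be the leading $k\times k$ block of $I+TT^\top$. It is positive definite and tridiagonal, with off-diagonal entries $1$ and diagonal entries at most $3$. A Schur complement gives
$$
G(\theta)=\Big[\Big(J-\tfrac{\theta^2}{1+\theta^2}e_{k-1}e_{k-1}^\top\Big)^{-1}\Big]_{00}.
$$
Moreover $|(J^{-1})_{0,k-1}|=1/\det J\ge3^{-k}$. The Sherman–Morrison formula therefore yields
$$
G(1)-G(0)\ge9^{-k}/2. \tag{15}
$$

### F.4 Masking a change of target

Now use the core $V_t=A_\eta+te_1\xi^\top$ with $\xi=(2,-3,0,1)^\top$. Since $\xi\perp\mathbf 1$, its dominant eigenvalue is $-\eta$ for small $t$. The corresponding left eigenvector is $(1,1-2t,1+t,1+t)$, so (9) holds.

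For $u=\mu+1+\eta$, write
$$
R(u)=(\mu I-A_\eta)^{-1}e_1=\frac{(u^3,u^2,u,1)^\top}{u^4-1},\qquad H(u)=\xi^\top R(u)=\frac{(u-1)^2(2u+1)}{u^4-1}.
$$
The function $H$ is positive on $(1,\infty)$ and tends to zero at both ends. Fix two pairs $(u,u')$, consisting of four distinct numbers, with $H(u)=H(u')$ in each pair. For small $\eta$, the corresponding $\mu,\mu'$ are bounded away from zero. Combining each pair with $\nu=1,2$ gives four types of chain, indexed by $j$, with data $M_j,h_j,H_j$.

Attach four independent chains to the core by adding $\sum_jf_jY_j$ to the drift of $m_1$. Let $Z_j$ solve
$$
A_\eta Z_j+Z_jM_j^\top+e_1h_j^\top=0 .
$$
Decompose $h_j=h'+h''$ into eigenvectors of $M_j$ for $-\mu$ and $-\mu'$. Then
$$
Z_j=R(u)h'^\top+R(u')h''^\top,\qquad\xi^\top Z_j=H_jh_j^\top. \tag{16}
$$

The four vectors $z_j=Z_je_p$ form a basis of $\mathbb R^4$. Indeed, the four vectors $R(u)$ are independent by Vandermonde's formula. Within each pair, (13) gives $h'_p+h''_p=h_{j,p}$ and $\mu h'_p+\mu'h''_p=1$. Since $h_{j,p}$ differs between $\nu=1$ and $\nu=2$, the two coefficient vectors are independent. By compactness, this basis is uniformly well conditioned for small $\eta\ge0$.

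For $F\in[0,1]$, let the symmetric matrix $\Sigma_F$ solve
$$
\operatorname{sym}\Big(A_\eta\Sigma_F+F\sum_je_1z_j^\top\Big)+2I=0 .
$$
Since $|e^{tA_\eta^\top}\xi|\le e^{-t}|\xi|$, the integral formula for $\Sigma_F$ gives $|\Sigma_F\xi|\le C$. Thus $\Sigma_F\xi=\sum_j\rho_jz_j$ with $|\rho_j|\le C$, uniformly in $F$ and $\eta$.

**Lemma 4.** *Suppose that $t$ is small and*
$$
f_j^2G_j=(F-t\rho_j)(1-tH_j),\qquad j=1,\dots,4. \tag{17}
$$
*Then the core has covariance $\Sigma_F$. Its covariance with sink $0$ of chain $j$ is $f_jZ_j/(1-tH_j)$. It is uncorrelated with every other upstream gene.*

*Proof.* We verify (2), whose solution is unique. The upstream block is unaffected by the core. Sink $0$ drives no other upstream gene, so by (14) the cross equations reduce to
$$
V_tX+XM_j^\top+f_je_1h_j^\top=0 .
$$
By (16), $X=f_jZ_j/(1-tH_j)$ solves this equation. The protein of sink $0$ has coefficient $G_j$ in $Y_j$. Hence the core equation is
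$$
\operatorname{sym}\Big(A_\eta\Sigma_F+te_1(\Sigma_F\xi)^\top+\sum_j\frac{f_j^2G_j}{1-tH_j}e_1z_j^\top\Big)+2I=0,
$$
which follows from (17). ∎

### F.5 The sparse lower bound

Take $k=0$ and $F=C|t|$, with $C$ large enough that (17) has real solutions $f_j$. Then $f_j^2\le C|t|$, and every in-degree is at most six. Place upstream gene $j$ at a uniformly random position $I_j$ in a pool of $q=\lfloor(n-2)/4\rfloor$ genes. The other members of this pool are isolated copies with matrix $M_j$.

Let $\mathbb Q$ be the law under which the core has covariance $\Sigma_F$ and is independent of the pools. It is the same for $t$ and $-t$. After whitening under $\mathbb Q$, the core–pool covariance $R_I$ satisfies $\|R_I\|^2\le C|t|$. For an independent copy $I'$ of the positions, the Gaussian second-moment formula gives
$$
1+\chi^2=\mathbb E\det(I_4-R_IR_{I'}^\top)^{-N}\le\mathbb E\exp\big(CN|t|\,\#\{j:I_j=I'_j\}\big)\le\big(1+e^{CN|t|}/q\big)^4 .
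$$
If $n$ is large and $N\le c(\log n)/|t|$, both hypotheses are within $1/10$ of $\mathbb Q$ in total variation. This proves $N_s^\star\ge c(\log n)/\varepsilon$. For bounded $n$, the same bound follows from (11).

### F.6 The dense lower bound

Take $k\ge1$ and a small constant $f>0$. With $\bar G=(G(0)+G(1))/2$, set
$$
F=f^2\bar G,\qquad f_j=f(1-tH_j),\qquad G_j=\frac{\bar G-t\rho_j/f^2}{1-tH_j}.
$$
These choices satisfy (17). If $|t|\le c\,9^{-k}$, then (15) provides $\theta_j\in[0,1]$ with $G(\theta_j)=G_j$. By Lemma 4, **the joint law of all genes except the four last sinks does not depend on $t$.**

Give each of the $8k+4$ upstream genes its own pool of $q=\lfloor(n-2)/(8k+4)\rfloor$ genes, filled with isolated copies having the same one-gene matrix. Rotate each pool by an independent Haar orthogonal matrix, applying the same rotation to mRNAs and proteins. Rates are constant within a pool, so the rotated network still has the form (1).

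**Lemma 5.** *If $Ck\le N\le c\,q^{k/(k+1)}$, the data laws for $t$ and $-t$ are at total variation distance below $1/3$.*

*Proof.* **Step 1: a local representation.** By Lemma 1(i), $\Sigma_F\succeq cI$, uniformly for $f\le1$. For small $f$ we may therefore generate the core jointly with the four variables $o_0$, with cross-covariances $fZ_j$, and independently of all sources and all other $o_i$. By Lemma 4 this gives the correct Gaussian law.

Consequently, the $N$ cells can be generated from independent standard Gaussian vectors $X_0,\dots,X_k\in\mathbb R^{24N}$, together with independent noise for the isolated copies and the variables $o_k$. The vector $X_0$ generates the core and the variables $o_0$. For $i\ge1$, the vector $X_i$ generates $(\tilde x_i,\varphi_i)$ and, if $i<k$, also $o_i$, in all four chains.

Whiten each pool by the covariance of an isolated copy. The $2N$ measurements of source $i$ or sink $i-1$ are then a linear function of $(X_{i-1},X_i)$, with norm at most $C$. None of these functions depends on $t$.

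Condition each $X_i$ on $|X_i|\le7\sqrt N$. This changes total variation by at most $(k+1)e^{-N}$.

**Step 2: the posterior.** Call a pool *inner* unless it contains a last sink. Its $q\times2N$ data matrix is a Haar rotation of a matrix with one signal row $x^\top$ and a standard Gaussian block $\Xi$ of $q-1$ rows. The Gram matrix $W=xx^\top+\Xi^\top\Xi$ is sufficient, because the data can be simulated from it.

Reveal $X_0$ to the observer, and let $\mathcal D$ consist of $X_0$ and all inner Gram matrices. The law of $\mathcal D$ does not depend on $t$. By the Wishart density, the likelihood of $x$ given $W$ is proportional to $e^{-\Psi(x)}$, where
$$
\Psi(x)=-\tfrac12|x|^2-\tfrac{q'}2\log(1-x^\top W^{-1}x),\qquad q'=q-2N-2 .
$$
Writing $w=x^\top W^{-1}x$, we have
$$
\nabla^2\Psi=-I+\frac{q'W^{-1}}{1-w}+\frac{2q'W^{-1}xx^\top W^{-1}}{(1-w)^2}.
$$
Except with probability $Cke^{-N}$, every inner Gram matrix satisfies $\|W/q-I\|\le C\sqrt{N/q}$. Fix such a value of $\mathcal D$. Then $\|\nabla^2\Psi\|\le C\sqrt{N/q}$ throughout the region $|x|\le C\sqrt N$.

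The posterior of $(X_1,\dots,X_k)$ is thus supported on a product of balls, with density proportional to
$$
\exp\Big(-\sum_{i=1}^k\tfrac12|X_i|^2-\sum_{i=1}^kU_i(X_{i-1},X_i)\Big).
$$
Each $U_i$ is even and satisfies $\|\nabla^2U_i\|\le\tau:=C\sqrt{N/q}\le1/4$. The total potential has Hessian at least $I/2$. Hence (BL) applies to this measure and to its conditional laws.

**Step 3: decay along the chain.** With the Gram matrices fixed, let $\Phi_i(e)=\mathbb E[X_k\mid X_i=e]$ under this Markov chain. Then $\Phi_k$ is the identity and $\Phi_i(e)=\mathbb E[\Phi_{i+1}(X_{i+1})\mid X_i=e]$. For unit vectors $b,b'$, differentiation under the integral gives
$$
\partial_{b'}\langle b,\Phi_i(e)\rangle=-\operatorname{Cov}\Big(\langle b,\Phi_{i+1}(X_{i+1})\rangle,\ \langle b',\nabla_eU_{i+1}(e,X_{i+1})\rangle\ \Big|\ X_i=e\Big).
$$
By (BL) and Cauchy–Schwarz, $\operatorname{Lip}\Phi_i\le2\tau\operatorname{Lip}\Phi_{i+1}$. Evenness gives $\Phi_0(0)=0$. Therefore
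$$
\big|\mathbb E[X_k\mid\mathcal D]\big|\le7\sqrt N\,(2\tau)^k\le7\big(C^kN^{k+1}/q^k\big)^{1/2}\le1. \tag{18}
$$

**Step 4: the last pools.** Since $x_k=o_k+\theta_j\varphi_k$, the last pool of chain $j$ has the law of
$$
\Xi_j+\theta_ju_j\phi_j^\top .
$$
Here $\Xi_j$ is a standard Gaussian matrix and $u_j$ is uniform on the unit sphere of $\mathbb R^q$, both independent of everything else. The vector $\phi_j$ is a bounded linear function of $X_k$.

Compare the conditional law of these four pools given $\mathcal D$ with pure Gaussian noise. Let primes denote a conditionally independent copy. Using $\mathbb Ee^{a\langle u_j,u'_j\rangle}\le e^{a^2/(2q)}$ and then convexity,
$$
1+\chi^2=\mathbb E\exp\Big(\sum_j\theta_j^2\langle u_j,u'_j\rangle\langle\phi_j,\phi'_j\rangle\Big)\le\frac14\sum_j\mathbb E\exp\big(2\langle\phi_j,\phi'_j\rangle^2/q\big).
$$
We have $|\phi_j'|\le C\sqrt N$. Given $\phi'_j$, the inner product $\langle\phi_j,\phi'_j\rangle$ has mean $O(\sqrt N)$ by (18). By (BL), it is sub-Gaussian with variance proxy $CN$. It follows that $\chi^2\le CN/q$.

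Both hypotheses are therefore within $C\sqrt{N/q}+Cke^{-N}$ of one common law, under which $\mathcal D$ is independent of four pure-noise pools. This distance is below $1/6$ for suitable constants in the statement. ∎

To finish, take $t=C_0\varepsilon$ and the largest $k$ with $t\le c\,9^{-k}$. For small $\varepsilon$ we have $\ell/3\le k\le\ell$. If the interval for $N$ in Lemma 5 contains an integer, then
$$
N^\star\ge c\,(n/k)^{k/(k+1)}\ge c\,n^{1-3/\ell}/\ell .
$$
Otherwise $(n/k)^{k/(k+1)}\le C\ell$, and the same bound follows from (11). Together with (11) and F.5, this proves Theorem 3. ∎

### F.7 Comparison with estimating the network

Keep the core $A_\eta$ isolated. Let gene 3 receive the input $u^\top p$ from the remaining $n-3$ genes, where $|u|=1$. Give these genes and gene 3 the rates $a=d=g=1$, with no other regulation.

The non-core covariances lie between $cI$ and $CI$, and any two of them differ by a matrix of rank at most six. The divergence per cell is therefore at most $C$. For large $n$, the unit sphere contains $e^{cn}$ points at mutual distance at least $1/2$. By Fano's inequality, estimating $A$ with operator-norm error below $1/4$ and probability $2/3$ requires $N\ge cn$.

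## G Limitations

The results concern the linearized model with known diagonal noise, joint uncentered measurements of mRNA and protein, one real critical mode, and a single actuated node with bounded gain. The thresholds in Corollary 1 are exact, but the constant multiplying $1/\ell$ in the dense exponent is not determined. It may be small, so the saving over $n$ cells is asymptotic. The lower bounds are worst-case statements, and particular networks can be easier. No experiments are reported.
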